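\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Convergence Proof of Adaptive Dimension Reduction\\ for Overlapping Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AdaDROPS scheme of Bai, Poon and Liang solves the overlapping group LASSO on a growing set of groups, which it selects by one of two dual certificates. Their main theorem states that the limit of the scheme solves the full problem. The original proof assembles a subgradient in a lifted space and verifies it through a series of projection identities. We give a short proof that constructs no subgradient. When either certificate stops adding groups, the Cauchy--Schwarz inequality bounds the gradient along the discarded coordinates. Adding this bound to the optimality condition of the restricted problem gives that of the full problem. The proof covers both certificates, arbitrary overlaps and positive weights, and every continuously differentiable convex loss.
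\end{abstract}

\section{Introduction}

A large sparse optimization problem is often solved on a small set of variables, which is enlarged until a test is passed. Such a method is correct only if passing the test forces the restricted solution to solve the full problem. In this paper we study this implication for
\begin{equation}\label{eq:main}
\min_{x\in\RR^n}\Big\{\Phi(x)\triangleq \tfrac1\lambda F(x)+R(x)\Big\}
\quad\text{with}\quad
R(x)=\sum_{t=1}^{N}w_t\norm{x_{G_t}}.
\end{equation}
Here $\lambda>0$, the weights $w_t$ are positive, and the groups $G_1,\dots,G_N$ cover $\{1,\dots,n\}$ and may overlap in any way. The loss $F:\RR^n\to\RR$ is convex and continuously differentiable. The choice $F(x)=\frac12\norm{Ax-y}^2$ gives the overlapping group LASSO treated in \cite{BPL}.

\subsection{Dimension reduction techniques}

\paragraph{Screening}
A safe screening rule deletes variables after proving that they vanish at the optimum. See \cite{NFGS} for disjoint groups and \cite{LX} for overlapping ones.

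\paragraph{Adaptive sieving}
Sieving and active set methods \cite{JAB,YCST,YLST} start from a few variables and add those that fail an optimality test. AdaDROPS \cite{BPL} is a method of this kind for \eqref{eq:main}. It has two explicit tests, based on the LASSO certificate and on the overlapping group norm (OGN) certificate. Its convergence, \cite[Proposition~4.7]{BPL}, is the result that we reprove.

\subsection{Contributions}

The difficulty in the original proof is that one coordinate can belong both to a selected group and to a discarded one. A subgradient of the restricted problem must therefore be corrected before it can be joined to the certificate. We avoid this step by adding two scalar inequalities instead of joining two dual vectors.
\begin{enumerate}
\item We show that each of the two tests directly implies the same inequality (Lemma~\ref{lem:key}).
\item We deduce the convergence theorem under the hypotheses of \cite{BPL} (Theorem~\ref{thm:main}). The only other ingredient is the first-order optimality condition, whose proof is included.
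\item Although the convergence proof does not need them, we also obtain the three propositions of \cite{BPL} on certificates at a solution from one argument (Proposition~\ref{prop:cert}).
\end{enumerate}
The algorithm, the certificates and the statements being reproved are due to \cite{BPL}. No result of that paper is used.

\paragraph{Paper organization}
Section~\ref{sec:background} recalls the optimality condition. Section~\ref{sec:cert} defines the certificates and proves the inequality. Section~\ref{sec:ada} proves convergence and compares the argument with earlier ones, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} treats the certificates at a solution.

\section{Mathematical background}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and $x_G$ for the subvector of $x$ indexed by $G$. Put
\[
\beta(x)\triangleq-\tfrac1\lambda\nabla F(x).
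\]
A point $\tilde x$ of a subspace $\mathcal S\subseteq\RR^n$ minimizes $\Phi$ over $\mathcal S$ if and only if
\begin{equation}\label{eq:opt}
\ip{\beta(\tilde x)}{x-\tilde x}\le R(x)-R(\tilde x)\qquad\text{for all }x\in\mathcal S.
\end{equation}
To check this standard fact, let $\delta$ be the right side minus the left side. Convexity of $F$ gives $\Phi(x)-\Phi(\tilde x)\ge\delta$, so \eqref{eq:opt} is sufficient. Convexity of $R$ gives $\Phi(\tilde x+s(x-\tilde x))-\Phi(\tilde x)\le s\delta+o(s)$ as $s\downarrow0$, so \eqref{eq:opt} is necessary.

\section{Certificates for overlapping group LASSO}\label{sec:cert}

In this section we fix an arbitrary set $\Ii\subseteq[N]$ of selected groups. We first recall the objects that \cite{BPL} attaches to it, and then prove the inequality shared by the two certificates.

\subsection{Overlapping group norm}\label{sec:objects}

\paragraph{Support and subspace}
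Let
\[
\Ee\triangleq[n]\setminus\bigcup_{t\notin\Ii}G_t,
\qquad
\Tt\triangleq\{x\in\RR^n\mid x_{G_t}=0\text{ for all }t\notin\Ii\}.
\]
The orthogonal projection $P$ onto $\Tt$ sets the coordinates outside $\Ee$ to zero.

\paragraph{Lifting operators}
A lifted vector $u=(u_t)_{t\in[N]}$ has one block $u_t\in\RR^{G_t}$ for each group. The lifting operator is given by $(Lx)_t=w_tx_{G_t}$. The effective lifting operator is $\hL\triangleq L-QL(\mathrm{Id}-P)$, where $Q$ sets the blocks $t\notin\Ii$ to zero. Block by block, this definition reads
\begin{equation}\label{eq:hatL}
(\hL x)_t=
\begin{cases}
w_t\,(Px)_{G_t}, & t\in\Ii,\\
w_t\,x_{G_t}, & t\notin\Ii.
\end{cases}
\end{equation}
If $\hL x=0$, the second line gives $x=Px$, and then the first gives $x=0$. Hence $\hL^\top\hL$ is invertible.

\subsection{Dual certificates}

At a point $x$, the LASSO test examines $\beta=\beta(x)$ and the OGN test examines $u=\hL(\hL^\top\hL)^{-1}\beta$. All that we need from the latter formula is $\hL^\top u=\beta$.

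\begin{lemma}\label{lem:key}
Let $\beta\in\RR^n$ satisfy one of the following conditions:
\begin{itemize}
\item[\rm(I)] $\norm{\beta_{G_t}}\le w_t$ for all $t\notin\Ii$;
\item[\rm(II)] $\beta=\hL^\top u$ for some $u$ with $\norm{u_t}\le1$ for all $t\notin\Ii$.
\end{itemize}
Then
\begin{equation}\label{eq:key}
\ip{\beta}{x-Px}\le R(x)-R(Px)\qquad\text{for all }x\in\RR^n.
\end{equation}
\end{lemma}

\begin{proof}
The vector $h=x-Px$ equals $x$ on $\bigcup_{t\notin\Ii}G_t$ and vanishes elsewhere; in particular $Ph=0$. Thus, using \eqref{eq:hatL} in the second case,
\[
\text{(I)}\quad \ip{\beta}{h}\le\sum_{t\notin\Ii}\sum_{i\in G_t}|\beta_ix_i|,
\qquad\quad
\text{(II)}\quad \ip{\beta}{h}=\ip{u}{\hL h}=\sum_{t\notin\Ii}w_t\ip{u_t}{x_{G_t}}.
\]
In either case Cauchy--Schwarz gives $\ip{\beta}{h}\le\sum_{t\notin\Ii}w_t\norm{x_{G_t}}$. This sum is at most $R(x)-R(Px)$, because $P$ sets the groups $t\notin\Ii$ to zero and does not increase the norm of any other group.
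\end{proof}

\section{Adaptive dimension reduction for overlapping group sparsity}\label{sec:ada}

\subsection{Convergence of AdaDROPS}

Algorithm~\ref{alg} restates \cite[Algorithm~1]{BPL}. In it, $\Tt_k$ and $\hL_k$ are the objects of Section~\ref{sec:objects} for the set $\Ii^{(k)}$. The restricted problem is written in \cite{BPL} as the minimization of $\Phi(Px)$ with the coordinates outside $\Ee$ held at zero, which is the same as minimizing $\Phi$ over $\Tt$.

\begin{algorithm}[H]
\caption{AdaDROPS \cite{BPL}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE any $\Ii^{(0)}\subseteq[N]$, a starting point $x^{(0)}$, and one of the two options.
\FOR{$k=0,1,2,\dots$}
\STATE Obtain $x^{(k+1)}\in\Tt_k$ from $x^{(k)}$ by one or more steps of a solver for $\min_{x\in\Tt_k}\Phi(x)$.
\STATE Set $\beta^{(k+1)}=\beta(x^{(k+1)})$.
\STATE \texttt{Option I:} $\Ii^{(k+1)}=\Ii^{(k)}\cup\{t\mid\norm{\beta^{(k+1)}_{G_t}}\ge w_t\}$.
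\STATE \texttt{Option II:} $u^{(k+1)}=\hL_k(\hL_k^\top\hL_k)^{-1}\beta^{(k+1)}$ and $\Ii^{(k+1)}=\Ii^{(k)}\cup\{t\mid\norm{u^{(k+1)}_t}\ge1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{BPL}, the solver is assumed to be \emph{convergent}: if the restricted problem stays the same from some iteration on, then $x^{(k)}$ converges to one of its solutions.

\begin{theorem}[{\cite[Proposition~4.7]{BPL}}]\label{thm:main}
With a convergent solver and either option, the sets $\Ii^{(k)}$ are eventually constant, and $x^{(k)}$ converges to a solution of \eqref{eq:main}.
\end{theorem}

\begin{proof}
The sets $\Ii^{(k)}$ increase within $[N]$, so they eventually equal a fixed set $\Ii$. Let $\Tt$, $P$ and $\hL$ belong to this set. By assumption, $x^{(k)}$ converges to a minimizer $\tilde x$ of $\Phi$ over $\Tt$.

For large $k$ no group is added, so $\beta^{(k)}$ satisfies (I) or (II), and hence \eqref{eq:key}. Letting $k\to\infty$ shows that $\tilde\beta=\beta(\tilde x)$ satisfies \eqref{eq:key} too. Now take any $x\in\RR^n$. Adding \eqref{eq:key} to \eqref{eq:opt} at the point $Px\in\Tt$ gives
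\begin{align*}
\ip{\tilde\beta}{x-\tilde x}
&=\ip{\tilde\beta}{x-Px}+\ip{\tilde\beta}{Px-\tilde x}\\
&\le\big(R(x)-R(Px)\big)+\big(R(Px)-R(\tilde x)\big)=R(x)-R(\tilde x).
\end{align*}
This is \eqref{eq:opt} for $\mathcal S=\RR^n$, so $\tilde x$ solves \eqref{eq:main}.
\end{proof}

\begin{remark}[Other update rules]
The proof applies to any rule that never removes a group and adds at least one new group whenever a group outside $\Ii^{(k)}$ fails the test. This includes the incremental update of \cite[Remark~4.3]{BPL}. Line~5 of \cite[Algorithm~1]{BPL} is printed with $u^{(k)}$ in the test, in place of $u^{(k+1)}$. The proof covers that reading as well, since (II) still holds for all large $k$.
\end{remark}

\begin{remark}[Other assumptions on the solver]
If the restricted problems are solved exactly, no limit is needed. The first pass of Algorithm~\ref{alg} that adds no group returns a solution, and this happens within $N-|\Ii^{(0)}|+1$ passes.

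Suppose instead that $F$ is bounded below and that the solver only ensures $\Phi(x^{(k)})\to\min_{\Tt}\Phi$. The iterates are then bounded because $R$ is a norm, and each cluster point minimizes $\Phi$ over $\Tt$. The same proof along a subsequence shows that each cluster point solves \eqref{eq:main}.
\end{remark}

\subsection{Related work}

We compare the argument with the original proof, the only earlier proof of Theorem~\ref{thm:main} known to us, and identify the sources of its ingredients.

\paragraph{The original proof \cite{BPL}}
Bai, Poon and Liang take a lifted subgradient of the restricted problem, project it onto an auxiliary subspace, and join it to the OGN vector. They then check that the result is a lifted subgradient and that $L^\top$ maps it to $\tilde\beta$. This uses the subdifferential chain rule, the projection identities of their Lemma~A.2, the formulas for $\hL^\top\hL$ and $L^\top\hL$ in their Lemma~A.4, and the computation behind their Proposition~3.10. \texttt{Option I} is reduced to \texttt{Option II} through the proof of their Proposition~3.11. Our proof keeps the stabilization of $\Ii^{(k)}$ and the passage to the limit, and replaces all the steps just listed by Lemma~\ref{lem:key} and one addition.

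\paragraph{Active sets and sieving \cite{Bach08,JAB,YCST}}
The idea of certifying a restricted solution by sharing each entry of the gradient among the inactive groups that contain it appears in the work of Bach \cite{Bach08} on hierarchical groups, and of Jenatton, Audibert and Bach \cite{JAB} on general groups. They treat a squared norm penalty and proceed through a dual problem and a bound on the duality gap. The Cauchy--Schwarz step in Lemma~\ref{lem:key} is a primal form of this idea. Yuan, Chang, Sun and Toh \cite{YCST} justify sieving for penalties of the form $p(Bx)$ by completing a multiplier of the reduced problem, starting from a minimal norm solution of a linear system. The proof above needs neither a dual problem nor a multiplier of the restricted problem.

\paragraph{Weak decomposability \cite{Bach10,vdG}}
The last step of Lemma~\ref{lem:key} is the bound
\[
R(x)\ge R(Px)+\sum_{t\notin\Ii}w_t\norm{x_{G_t}}.
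\]
It is an instance of van de Geer's weak decomposability \cite[Definition~4.1]{vdG}; see \cite[Proposition~4]{Bach10} for submodular norms. Van de Geer combines that property with the optimality condition \eqref{eq:opt} to prove oracle inequalities. What we add is the link to AdaDROPS. By \eqref{eq:hatL}, the right side above is exactly $\sum_t\norm{(\hL x)_t}$. Thus $\hL$ is the lifting operator of a minorant of $R$ that splits over $\Tt$ and $\Tt^\perp$, which explains why the single relation $\hL^\top u=\beta$ suffices.

\section{Conclusion}\label{sec:conclusion}

The convergence of AdaDROPS follows by adding two inequalities: restricted optimality controls the direction $Px-\tilde x$, and the test controls the direction $x-Px$. The minimal norm property of the OGN vector plays no role. Any other solution of $\hL^\top u=\beta$ gives a convergent scheme by the same proof, so $u$ may be chosen with the aim of admitting fewer groups.

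\appendix
\section{Certification property of the two certificates}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. Let $x^\star$ solve \eqref{eq:main}, take $\Ii=\{t\mid x^\star_{G_t}\ne0\}$, and put $\beta^\star=\beta(x^\star)$ and $v=(\hL^\top\hL)^{-1}\beta^\star$. The OGN certificate of \cite{BPL} is
\[
u^\dagger_t=
\begin{cases}
x^\star_{G_t}/\norm{x^\star_{G_t}}, & t\in\Ii,\\
(\hL v)_t=w_tv_{G_t}, & t\notin\Ii.
\end{cases}
\]
The proof below extends to all coordinates the sign observation that \cite{BPL} uses on the support of $x^\star$.

\begin{proposition}[{\cite[Propositions~3.7, 3.10 and~3.11]{BPL}}]\label{prop:cert}
We have $L^\top u^\dagger=\beta^\star$, and $w_t\norm{u^\dagger_t}\le\norm{\beta^\star_{G_t}}$ for every $t\in[N]$. Consequently,
\[
\norm{\beta^\star_{G_t}}<w_t\quad\Longrightarrow\quad\norm{u^\dagger_t}<1\quad\Longrightarrow\quad x^\star_{G_t}=0.
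\]
\end{proposition}

\begin{proof}
Fix $i\in[n]$ and consider the numbers $a_t=w_t(u^\dagger_t)_i$, for those $t$ with $i\in G_t$. Their sum is $(L^\top u^\dagger)_i$. We claim that they are all nonnegative or all nonpositive, and that their sum is $\beta^\star_i$.
\begin{itemize}
\item If $i\in\Ee$, every group containing $i$ is in $\Ii$, so $a_t=w_tx^\star_i/\norm{x^\star_{G_t}}$. The partial derivative of $\Phi$ in $x_i$ exists at $x^\star$ and equals $\sum_ta_t-\beta^\star_i$. It vanishes because $x^\star$ is a minimizer.
\item If $i\notin\Ee$, then $x^\star_i=0$. Hence $a_t=0$ for $t\in\Ii$, and $a_t=w_t^2v_i$ for $t\notin\Ii$. The basis vector $e_i$ satisfies $Pe_i=0$, so \eqref{eq:hatL} gives $\sum_ta_t=\ip{\hL v}{\hL e_i}=\beta^\star_i$.
\end{itemize}
The claim gives $L^\top u^\dagger=\beta^\star$ and $w_t|(u^\dagger_t)_i|\le|\beta^\star_i|$. Squaring and summing over $i\in G_t$ proves the norm inequality, and with it the first implication. The second holds because $\norm{u^\dagger_t}=1$ for $t\in\Ii$.
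\end{proof}

\end{document}
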